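\documentclass[12pt]{article}
\usepackage{amssymb}
\usepackage{amsfonts}
\usepackage{amsmath}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\begin{document}

\title{On the number of lotteries needed for partial priorities in school choice}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{center}
\textbf{Abstract}
\end{center}

Under weak order priorities, deferred acceptance with one common lottery can
reach every student optimal stable matching. We determine what replaces this
fact when priority classes are only partially ordered. Let $\lambda$ be the
largest number of maximal antichains of classes none of which lies strictly
above another. One lottery still suffices if each school applies it to a weak
order picked from a fixed menu of size $\lambda$. This number cannot be
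lowered. For every order on the classes, there is a market with $\lambda$
identical schools in which some student optimal stable matching is reached
only if no two schools use the same rule, even when all acceptant and
substitutable choice rules that respect the priorities are allowed. If there
is a greatest class, and schools with strict priorities are also present,
then $\lambda$ rules may be needed to reach any student optimal stable
matching at all. We compute $\lambda$ for several priority systems.

\newpage

\section{Introduction}

A school district with coarse priorities has to break ties before it runs the
deferred acceptance (hereafter DA) algorithm of Gale and Shapley (1962). It
can draw one lottery for all schools or a separate lottery for each.
Abdulkadiro\u{g}lu et al. (2009) give a basic argument for the first option.
If priorities are weak orders, every student optimal stable matching
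(hereafter SOSM) is the DA outcome for some common lottery. Whatever separate
lotteries add is therefore Pareto dominated by a stable matching.

Many reasonable priorities are partial orders but not weak orders. A school
may ignore small differences in test scores, or decline to weigh one
criterion against another. See Dur et al. (2019) and Kitahara and Okumura
(2021, 2026). For partial orders, Kitahara and Okumura (2023) show that every
SOSM is the DA outcome for some profile of total order extensions, one for
each school. They also argue that a common lottery, applied through their
sequential maximal ordering algorithm, may miss an SOSM. This leaves a gap
between one lottery and as many lotteries as there are schools. We ask how
many are needed, and whether a better way of using a lottery would bring the
number back to one. To our knowledge, these questions have not been studied.

We describe a priority system by a partially ordered set $T$ of priority
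classes, each of which may contain any number of students. The answer is the
largest number $\lambda(T)$ of maximal antichains of $T$ none of which lies
strictly above another. It equals one exactly for weak orders.

Our first theorem gives a menu of $\lambda(T)$ weak orders, which depends on
$T$ alone, such that every SOSM is reached when each school picks a suitable
member and the remaining ties are broken by one common lottery. The numbers
of schools and students and the capacities are arbitrary, and a student may
belong to different classes at different schools. The result of
Abdulkadiro\u{g}lu et al. (2009) is the case $\lambda(T)=1$.

Our second theorem is a matching lower bound. For every $T$, we construct a
market with $\lambda(T)$ identical schools and an SOSM that requires each of
them to use a different rule. The bound holds for total order extensions,
however they are generated, and also for all acceptant and substitutable
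choice rules that respect the priorities. Our third theorem concerns orders
$T$ that have a greatest class and are not weak orders. In a market that also
contains schools with strict priorities, fewer than $\lambda(T)$ rules may
then reach no SOSM at all.

The upper bound uses the stable improvement cycles of Erdil and Ergin (2008),
as extended to partial orders by Kitahara and Okumura (2021), together with
the idea of Abdulkadiro\u{g}lu et al. (2009) of reading a lottery from an
acyclic graph. The size of the menu comes from the theorem of Dilworth
(1950). Weak order extensions and their relation to maximal antichains are
familiar in order theory; see Bertet et al. (1997). Our subject is the set of
attainable matchings. We do not compare the distributions of outcomes under
different lotteries, as Ashlagi and Nikzad (2020) do.

There are four applications. First, we compute $\lambda(T)$ for score
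margins, unweighted criteria and incomparable groups. Second, we return to
the sequential maximal ordering algorithm. The example that Kitahara and
Okumura (2023) give against a common lottery does not work, but their
conclusion is right: for every $T$ that is not a weak order, the algorithm
may need one lottery per school when classes vary across schools. Third, we
show that Pareto improving the DA outcome afterwards does not reduce the
number of extensions needed to reach every SOSM. Fourth, we determine that
number when capacities are bounded.

\section{Model and Results}

We use the model of Kitahara and Okumura (2023). All orders are strict. A
\textbf{partial order} is an asymmetric and transitive relation. It is a
\textbf{weak order} if it is also negatively transitive, and a \textbf{total
order} if any two distinct elements are comparable.

A \textbf{problem} has finite sets $I$ of students and $S$ of schools.
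Student $i$ has a total order $P_i$ on $S\cup\{\emptyset\}$, and $s$ is
\textbf{acceptable} to her if $sP_i\emptyset$. School $s$ has a capacity
$q_s\geq 1$ and a partial order $\succ_s$ on $I$, its \textbf{priority
relation}. A \textbf{matching} $\mu$ gives each student $i$ an assignment
$\mu(i)\in S\cup\{\emptyset\}$, so that the set $\mu(s)$ of students assigned
to $s$ has at most $q_s$ members. Student $i$ \textbf{desires} $s$ if
$sP_i\mu(i)$. Let $D_s(\mu)$ be the set of students who desire $s$.

A matching $\mu$ is \textbf{stable} for $\succ$ if no student is at an
unacceptable school, every desired school is full, and there are no $s$,
$i\in D_s(\mu)$ and $j\in\mu(s)$ with $i\succ_s j$. Pareto dominance refers
to the students' preferences. An \textbf{SOSM} is a stable matching that no
stable matching Pareto dominates.

An \textbf{extension} of $\succ_s$ is a total order that contains it. A
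matching that is stable for a profile of extensions is clearly stable for
$\succ$. We rely on two classical results.

\begin{remark}
(Gale and Shapley (1962)) For total order priorities, the outcome of the
student proposing DA algorithm is stable and Pareto dominates every other
stable matching.
\end{remark}

\begin{remark}
(Dilworth (1950)) In a finite partially ordered set, the least number of
chains that cover the set equals the largest number of pairwise incomparable
elements.
\end{remark}

A \textbf{class order} is a finite nonempty set $T$ of classes with a partial
order $\rhd$. School $s$ \textbf{uses} $T$ if it has a class map
$c_s:I\rightarrow T$ such that $i\succ_s j$ if and only if
$c_s(i)\rhd c_s(j)$. Every partial order priority has this form, since we may
take $T=I$. Schools are \textbf{identical} if they have the same class order,
class map and capacity.

An \textbf{antichain} is a nonempty set of pairwise incomparable classes. It
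is \textbf{maximal} if no other antichain contains it. For $H\subseteq T$,
let
\begin{equation*}
U(H)=\{t\in T\mid t\rhd a\text{ for some }a\in H\}.
\end{equation*}
A nonempty set $H$ is an antichain if and only if $H\cap U(H)=\emptyset$. An
antichain $H$ \textbf{lies above} an antichain $H'$ if $H\subseteq U(H')$.
This relation is irreflexive and transitive, so it is a partial order. Two
distinct maximal antichains \textbf{conflict} if neither lies above the
other. In particular, they conflict if they intersect. Define
\begin{equation*}
\lambda(T)=\text{the largest number of pairwise conflicting maximal
antichains.}
\end{equation*}

A \textbf{tiering} of $T$ is an ordered partition of $T$ into \textbf{tiers}
such that $t$ is in an earlier tier than $t'$ whenever $t\rhd t'$. It is the
same thing as a weak order that contains $\rhd$. A \textbf{lottery} is a
bijection $r:I\rightarrow\{1,\cdots,|I|\}$. A tiering $W$ and a lottery $r$
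give an extension $\succ_s^{W,r}$ of $\succ_s$: students are ranked by the
tiers of their classes, and within a tier by $r$, smaller numbers first.

A \textbf{menu} for $T$ is a set of tierings such that every maximal
antichain is a tier of at least one of them. A tiering \textbf{fits} an
antichain $H$ if $H$ is contained in one tier and the union of the earlier
tiers is exactly $U(H)$.

\begin{lemma}
(a) Let $H_1,\cdots,H_p$ be antichains, each lying above the next. Then some
tiering has every $H_k$ as a tier and fits every $H_k$.

(b) For an antichain $H$, let $A(H)$ be the set of maximal elements of
$T\setminus U(H)$. Then $A(H)$ is a maximal antichain containing $H$, and
every tiering that has $A(H)$ as a tier fits $H$.
\end{lemma}

\textbf{Proof.} (a) Each set in the sequence
\begin{equation*}
\emptyset\subseteq U(H_1)\subseteq U(H_1)\cup H_1\subseteq U(H_2)\subseteq
\cdots\subseteq U(H_p)\cup H_p\subseteq T
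\end{equation*}
contains all classes above its members. List the successive differences in
this order. Keep each $H_k$ as one tier, and split every other difference
into singletons in an order consistent with $\rhd$.

(b) A member of $H$ is outside $U(H)$, and every class above it is in $U(H)$.
Hence $H\subseteq A(H)$. Thus every class in $U(H)$ is above a member of
$A(H)$. Every class outside $U(H)\cup A(H)$ is below a member of $A(H)$. It
follows that $A(H)$ is maximal. If it is a tier, the classes of the first
kind precede it and those of the second kind follow it.
\textbf{Q.E.D.}\newline

\begin{proposition}
The smallest menu for $T$ has $\lambda(T)$ members. Moreover, $\lambda(T)=1$
if and only if $\rhd$ is a weak order, and then $\rhd$ itself forms a menu.
\end{proposition}

\textbf{Proof.} By Remark 2, the maximal antichains are covered by
$\lambda(T)$ chains of the relation ``lies above''. By Lemma 1(a), each chain
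gives a tiering, and these tierings form a menu.

Conversely, let two maximal antichains $A$ and $B$ be tiers of one tiering,
with $A$ earlier. Since $B$ is maximal, each $a\in A$ is comparable to some
$b\in B$, and then $a\rhd b$. So $A$ lies above $B$. Conflicting maximal
antichains therefore need different members of a menu.

The maximal antichains of a weak order are its tiers. If one tiering forms a
menu, then any two incomparable classes share a tier, because they lie in a
common maximal antichain. Hence $\rhd$ is the weak order given by that
tiering. \textbf{Q.E.D.}\newline

Our first main result is that menus restore the power of a common lottery.

\begin{theorem}
Suppose that each school $s$ uses a class order $T_s$, and fix a menu for
each $T_s$. For every SOSM $\mu$, there are one lottery $r$ and a member
$W_s$ of the menu of each school $s$ such that $\mu$ is the DA outcome for
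$(\succ_s^{W_s,r})_{s\in S}$.
\end{theorem}

\textbf{Proof.} For each $s$ with $\mu(s)\neq\emptyset$, let $H_s$ be the set
of minimal elements of $\{c_s(j)\mid j\in\mu(s)\}$. The menu of $s$ has a
member with $A(H_s)$ as a tier, and this member fits $H_s$ by Lemma 1(b). It
remains to prove the next lemma.

\begin{lemma}
For every SOSM $\mu$, there is a lottery $r$ with the following property. If
the tiering $W_s$ fits $H_s$ for all $s$ with $\mu(s)\neq\emptyset$, then
$\mu$ is the DA outcome for $(\succ_s^{W_s,r})_{s\in S}$.
\end{lemma}

\textbf{Proof.} Let $M_s$ be the set of $\succ_s$-maximal members of
$D_s(\mu)$. Draw an arrow from school $s'$ to school $s$ if
$\mu(s')\cap M_s\neq\emptyset$.

First, we show that there is no cycle. Given a cycle of distinct schools,
move one member of $\mu(s')\cap M_s$ along each of its arrows from $s'$ to
$s$. The new matching $\nu$ Pareto dominates $\mu$, so
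$D_s(\nu)\subseteq D_s(\mu)$ for all $s$. Each school has as many students as
before. Each member of $\nu(s)$ is in $\mu(s)$ or in $M_s$, so no member of
$D_s(\mu)$ has priority over her. Thus $\nu$ is stable, which contradicts the
assumption that $\mu$ is an SOSM.

We can therefore order the schools so that every arrow points to an earlier
school. Let $r$ list the students school by school in this order, with the
unmatched students last. Then
\begin{equation}
r(j)<r(i)\quad\text{for all }s\in S,\ j\in\mu(s),\ i\in M_s. \label{eq:r}
\end{equation}

Second, we show that $\mu$ is stable for the extensions. Take $j\in\mu(s)$
and $i\in D_s(\mu)$. The class of $j$ is in $H_s\cup U(H_s)$. By stability,
no member of $D_s(\mu)$ has her class in $U(H_s)$. Since $W_s$ fits $H_s$,
either $j$ is in an earlier tier than $i$, or both are in the tier containing
$H_s$. In the latter case, any student with priority over $i$ is in an
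earlier tier. Such a student has her class in $U(H_s)$ and does not desire
$s$. Hence $i\in M_s$, and (\ref{eq:r}) applies. In both cases
$j\succ_s^{W_s,r}i$.

By Remark 1, the DA outcome for the extensions equals $\mu$ or Pareto
dominates it. That outcome is stable for $\succ$, so it equals $\mu$.
\textbf{Q.E.D.}\newline

Suppose that the district draws one lottery and each school draws a member of
its menu, all uniformly and independently of each other and of the reports.
Each realization is a DA mechanism with fixed total orders, so it is stable
and strategy-proof (Dubins and Freedman (1981), Roth (1982)). By Theorem 1,
every SOSM has positive probability. As with weak orders, other realizations
may fail to give an SOSM.

We turn to the lower bound, and allow more general rules than total orders. A
\textbf{choice rule} for $s$ selects $C_s(X)\subseteq X$ from each
$X\subseteq I$. It is \textbf{admissible} if it has the following three
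properties.

\begin{description}
\item \textbf{Acceptance:} $|C_s(X)|=\min\{q_s,|X|\}$.

\item \textbf{Substitutability:} if $i\in X\subseteq X'$ and
$i\notin C_s(X)$, then $i\notin C_s(X')$.

\item \textbf{Respect for priorities:} if $i\in X$, $j\in C_s(X)$ and
$i\succ_s j$, then $i\in C_s(X)$.
\end{description}

The first two properties define the class of DA mechanisms studied by Kojima
and Manea (2010). A matching $\mu$ is \textbf{stable for} $(C_s)_{s\in S}$ if
no student is at an unacceptable school and $i\notin C_s(\mu(s)\cup\{i\})$
for all $s$ and all $i\in D_s(\mu)$. For admissible rules, the DA outcome is
stable in this sense, and every such matching is stable for $\succ$. An
extension defines the admissible rule that selects the $q_s$ highest
applicants, or all of them if there are fewer. The two notions of stability
then agree.

\begin{theorem}
For every class order $T$, there is a problem with $\lambda(T)$ identical
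schools that use $T$, and an SOSM $\mu$, with the following property. If
$\mu$ is stable for a profile of admissible choice rules, then no two schools
have the same rule. Moreover, $\mu$ is Pareto efficient and Pareto dominates
no stable matching.
\end{theorem}

We first describe a family of problems. Take antichains $H_1,\cdots,H_m$ and
a positive integer $h_k(a)$ for each $k$ and each $a\in H_k$. There are
disjoint groups of students $Y_1,\cdots,Y_m$, where $Y_k$ consists of
$h_k(a)$ students of class $a$ for each $a\in H_k$. There is one further
student $x_t$ of each class $t\in T$. The schools are $s_1,\cdots,s_m$. They
all use these classes, and $s_k$ has capacity $|Y_k|$. A student finds $s_k$
acceptable if and only if she is outside $Y_1\cup\cdots\cup Y_{k-1}$ and her
class is outside $U(H_k)$. Among acceptable schools, she prefers those with
smaller indices. Let $\mu(s_k)=Y_k$ for all $k$, and leave every $x_t$
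unmatched.

\begin{lemma}
In this problem, $D_{s_k}(\mu)$ consists of the students outside
$Y_1\cup\cdots\cup Y_k$ whose classes are outside $U(H_k)$. The matching
$\mu$ is stable and Pareto efficient, and it Pareto dominates no stable
matching.
\end{lemma}

\textbf{Proof.} Since $H_k\cap U(H_k)=\emptyset$, school $s_k$ is the last
acceptable school of each member of $Y_k$. This gives the first claim. All
schools are full, and a student with priority over a member of $Y_k$ has her
class in $U(H_k)$. Hence $\mu$ is stable.

Suppose that nobody is worse off at $\nu$ than at $\mu$. By induction on $k$,
the earlier groups fill $s_1,\cdots,s_{k-1}$, and so $\nu(s_k)=Y_k$. Thus
$\nu=\mu$.

Finally, suppose that $\nu$ is stable and nobody is better off at $\nu$ than
at $\mu$. Then $\nu(s_k)\subseteq Y_k$ for all $k$. A member of $Y_k$ outside
$\nu(s_k)$ would desire a school that is not full. Thus $\nu=\mu$.
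\textbf{Q.E.D.}\newline

\textbf{Proof of Theorem 2.} Let $m=\lambda(T)$ and $N=|T|$. List the classes
from the bottom up, so that $b\rhd a$ implies that $a$ is listed before $b$.
Take pairwise conflicting maximal antichains $H_1,\cdots,H_m$. Number them
lexicographically: for $k<l$, the first listed class in the symmetric
difference of $H_k$ and $H_l$ belongs to $H_k$.

Let $a_k$ be the first listed class of $H_k$. The indices with the same $a_k$
form a block of consecutive integers. Let $(e_1,\cdots,e_m)$ be the
permutation of $(1,\cdots,m)$ that reverses each block. For $k<l$, we then
have $e_k<e_l$ if $a_k\neq a_l$, and $e_k>e_l$ if $a_k=a_l$. Put
$q=N^{m+1}$ and
\begin{equation*}
h_k(a)=N^{e_k}\ \text{ for }a\in H_k\setminus\{a_k\},\qquad
h_k(a_k)=q-(|H_k|-1)N^{e_k}.
\end{equation*}
Since $|H_k|\leq N$ and $e_k\leq m$,
\begin{equation}
h_k(a)\geq N^{e_k}\ \text{ for all }a\in H_k,\qquad
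h_k(a_k)>q-N^{e_k+1}. \label{eq:h}
\end{equation}
Consider the problem of Lemma 3 with these data. Every school has capacity
$q$, so the schools are identical. Lemma 3 shows that $\mu$ is an SOSM and
gives the last sentence of the theorem.

Suppose that $\mu$ is stable for a profile of admissible rules in which $s_k$
and $s_l$ have the same rule $C$, where $k<l$. Let
\begin{equation*}
X=Y_k\cup Y_l\cup D_{s_k}(\mu)\cup D_{s_l}(\mu).
\end{equation*}
By stability and substitutability, $C(X)$ contains no student who desires
$s_k$ or $s_l$. In particular, $C(X)\subseteq Y_k\cup Y_l$. We exclude one
class from each of these two groups.

Let $a\in H_k\setminus H_l$ be the first listed class in the symmetric
difference. Since $H_l$ is maximal, $a$ is comparable to some $b\in H_l$.
Since $H_k$ is an antichain, $b\notin H_k$. So $b$ is listed after $a$, and
hence $b\rhd a$. Student $x_b$ desires $s_l$, so she is in $X\setminus C(X)$.
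By respect for priorities, $C(X)$ contains no student of class $a$.

Next, $H_l\setminus U(H_k)$ is nonempty, because $H_l$ does not lie above
$H_k$. For any class $a'$ in this set, the members of $Y_l$ of class $a'$
desire $s_k$, so they are not in $C(X)$. By acceptance,
$q=|C(X)|\leq 2q-h_k(a)-h_l(a')$. That is,
\begin{equation}
h_k(a)+h_l(a')\leq q\quad\text{for all }a'\in H_l\setminus U(H_k).
\label{eq:count}
\end{equation}

If $a_k\neq a_l$, then $a=a_k$ and $e_l\geq e_k+1$. By (\ref{eq:h}), any $a'$
satisfies
\begin{equation*}
h_k(a)+h_l(a')>q-N^{e_k+1}+N^{e_l}\geq q.
\end{equation*}
If $a_k=a_l$, then $e_k\geq e_l+1$. We may take $a'=a_l$, since a member of
$H_k$ is outside $U(H_k)$. By (\ref{eq:h}),
\begin{equation*}
h_k(a)+h_l(a')>N^{e_k}+q-N^{e_l+1}\geq q.
\end{equation*}
Both cases contradict (\ref{eq:count}). \textbf{Q.E.D.}\newline

In Theorem 1, identical schools that pick the same tiering have the same
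extension. Proposition 1 and Theorems 1 and 2 therefore give an exact answer.

\begin{corollary}
Fix $T$ and an integer $k$. The following statements are equivalent.

(a) $k\geq\lambda(T)$.

(b) In every problem whose schools are identical and use $T$, every SOSM is
the DA outcome for a profile with at most $k$ distinct extensions.

(c) In every such problem, every SOSM is stable for a profile with at most
$k$ distinct admissible choice rules.
\end{corollary}

A district might accept missing some SOSMs as long as it can reach others.
Our third result shows that it may miss all of them. A class is
\textbf{greatest} if it is above every other class. Adding a new greatest
class to $T$ does not change $\lambda(T)$.

\begin{theorem}
Suppose that $T$ has a greatest class and is not a weak order, and let
$\varepsilon>0$. There is a problem with $\lambda(T)$ identical schools that
use $T$, and further schools with total order priorities, that has a unique
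SOSM $\mu^{\ast}$ with the following properties.

(a) If $\mu^{\ast}$ is stable for a profile of admissible choice rules, then
no two of the $\lambda(T)$ identical schools have the same rule.

(b) Every other stable matching is Pareto dominated by $\mu^{\ast}$, and is
strictly worse for at least a fraction $1-\varepsilon$ of the students.
\end{theorem}

\textbf{Proof.} Start from the problem and the matching $\mu$ in the proof of
Theorem 2, where now $m\geq 2$. Let $g$ be the greatest class. The only
antichain containing $g$ is $\{g\}$, and it lies above every other antichain.
Thus no $H_k$ contains $g$, and $x_g$ finds no school acceptable.

Write $Y_1\cup\cdots\cup Y_m=\{y_1,\cdots,y_n\}$ and take $L\geq n$. Add
schools $u_1,\cdots,u_L$ with one seat each and students $z_1,\cdots,z_L$,
with indices modulo $L$. Every $z_l$ has class $g$ at $s_1,\cdots,s_m$. For
$l\leq n$, student $y_l$ adds $u_l$ at the end of her acceptable schools, and
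\begin{equation*}
P_{z_l}:\ u_{l-1}\ \ u_l\ \ \mu(y_l)\ \ \emptyset,\qquad
\succ_{u_l}:\ y_l\ \ z_l\ \ z_{l+1}\ \cdots.
\end{equation*}
For $l>n$, we use the same lists without $\mu(y_l)$ and $y_l$. The new
schools are unacceptable to everyone else. Let $\mu^{\ast}$ extend $\mu$ by
giving each $z_l$ her first choice. Nobody desires a new school, and each
$s_k$ is desired by the same students as before. So $\mu^{\ast}$ is stable,
and the proof of Theorem 2 gives (a) without change.

Let $\nu$ be any stable matching. First, if $z_l$ does not get her first
choice, then she holds or desires $u_l$. In either case, $z_{l+1}$ does not
get her first choice $u_l$. Thus either all or none of $z_1,\cdots,z_L$ get
their first choices.

Second, suppose that $y_l\in Y_k$ is worse off at $\nu$ than at $\mu^{\ast}$.
We show that $\nu(z_l)=s_k$. Since $y_l$ has the top priority at $u_l$, she
holds $u_l$. So $z_{l+1}$ loses her first choice, and hence so does $z_l$. If
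$\nu(z_l)\neq s_k$, then $z_l$ desires $s_k$. By stability, $s_k$ is then
filled by $q$ other students of class $g$. This is impossible, because only
$q$ students of class $g$ find $s_k$ acceptable, and $z_l$ is one of them.

Third, we show by induction on $k$ that $\nu(s_k)$ consists of exactly one of
$y_l$ and $z_l$ for each $y_l\in Y_k$. By the induction hypothesis, no member
of $Y_k$ is at $s_1,\cdots,s_{k-1}$. So each $y_l\in Y_k$ is at $s_k$ or is
worse off, in which case $z_l$ is at $s_k$. These $q$ students fill $s_k$.

It follows that nobody is better off at $\nu$ than at $\mu^{\ast}$, so
$\mu^{\ast}$ is the unique SOSM. If $\nu\neq\mu^{\ast}$, then some $y_l$ or
some $z_l$ is worse off. By the first two steps, all of $z_1,\cdots,z_L$ are
then worse off. Taking $L$ large gives (b). \textbf{Q.E.D.}

\section{Applications}

\subsection{Three priority systems}

\textbf{Example 1 (score margins).} Kitahara and Okumura (2021) consider
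schools that ignore small differences in scores. Let $T=\{1,\cdots,K\}$, and
let $a\rhd b$ if $a-b>d$, where $d$ is an integer with $0\leq d<K$. The
maximal antichains are the $K-d$ intervals of $d+1$ consecutive scores. Two
of them conflict if and only if they intersect. Hence
\begin{equation*}
\lambda(T)=\min\{d+1,K-d\}.
\end{equation*}
A menu is obtained by cutting the scale into bands of $d+1$ scores, with
shorter bands allowed at the ends, in each of the $d+1$ possible ways. Thus a
common lottery suffices if each school draws the position of its own bands.
If differences of less than ten points on a scale of $100$ are ignored, then
$\lambda(T)=10$.\newline

\textbf{Example 2 (unweighted criteria).} Let a class be the set of criteria
that a student meets, and order the classes by strict inclusion. With two
criteria, this is a weak order. With three criteria, such as sibling, walk
zone and low income, there are seven maximal antichains. Four consist of all
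sets of a given size. Each of the other three consists of a singleton and its
complement. These three and the antichain of all singletons conflict
pairwise. On the other hand, the point systems with weights
\begin{equation*}
(1,1,1),\quad(2,1,1),\quad(1,2,1),\quad(1,1,2)
\end{equation*}
form a menu. Hence $\lambda(T)=4$.\newline

\textbf{Example 3 (incomparable groups).} Suppose that students are compared
only within their own groups, as in Anno and Takahashi (2023). Then $T$ is a
disjoint union of chains, say of sizes $k_1,\cdots,k_p$. A maximal antichain
is a vector of ranks, one for each group, where rank $1$ is the best. One
vector lies above another if and only if it is smaller in every coordinate.
The vectors with some coordinate equal to $1$ conflict pairwise. The chains
that start from them and proceed in steps of $(1,\cdots,1)$ cover all
vectors. Hence
\begin{equation*}
\lambda(T)=\prod_{j=1}^{p}k_j-\prod_{j=1}^{p}(k_j-1).
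\end{equation*}
With three ranks in each group, this is $3^p-2^p$. So $\lambda(T)$ can be
exponential in the number of classes.

\subsection{Tiebreaking by sequential maximal ordering}

Kitahara and Okumura (2023) turn a lottery $r_s$ into an extension of
$\succ_s$ by the \textbf{sequential maximal ordering} (hereafter
\textbf{SMO}) algorithm. At each step, it looks at the $\succ_s$-maximal
students among those not yet ranked, and ranks next the one with the smallest
lottery number. If $r_s$ already lists an extension, the algorithm returns
that extension. So by Corollary 1, when schools are identical and use $T$,
the number of distinct lotteries that it needs in the worst case is exactly
$\lambda(T)$.

Their Example 2 is meant to show that a common lottery can miss an SOSM.%
\footnote{We refer to the arXiv text, and have not checked whether the
example is changed in other versions.} There are three schools with one seat
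each, and the acceptable schools are
\begin{equation*}
P_{i_1}:s_3\ s_1,\quad P_{i_2}:s_1\ s_2,\quad P_{i_3}:s_2\ s_3,\quad
P_{i_4}:s_3.
\end{equation*}
The only priority is $i_4\succ_{s_3}i_1$. The SOSM in question assigns $i_k$
to $s_k$ for $k=1,2,3$. However, the common lottery $r(i_k)=k$ gives the
order $i_1\ i_2\ i_3\ i_4$ at $s_1$ and $s_2$, and the order
$i_2\ i_3\ i_4\ i_1$ at $s_3$. The DA outcome for these orders is that SOSM.
Student $i_3$ precedes $i_1$ at $s_3$ despite her worse number, because $i_1$
has to wait for $i_4$.

Their conclusion is nevertheless correct, by Theorem 2. They also show that
some profile of lotteries always yields an SOSM (their Corollary 3). By
Theorem 3, there may be no common lottery that does so. Furthermore, if class
maps vary across schools, the SMO algorithm admits no bound in terms of $T$.

\begin{proposition}
Suppose that $T$ is not a weak order. For every $m$, there is a problem with
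$2m$ students and $m$ schools, each of which has one seat and uses $T$, in
which some SOSM is reached by the SMO and DA algorithms only if all $m$
lotteries are different.
\end{proposition}

\textbf{Proof.} Since $\rhd$ is not negatively transitive, there are classes
$a\rhd b$ and a third class $t$ that is incomparable to both. For each $k$,
let students $x_k$ and $y_k$ find only $s_k$ acceptable. At $s_k$, give class
$b$ to $y_k$, class $a$ to every $x_l$ with $l\neq k$, and class $t$ to
everyone else. Assigning each $y_k$ to $s_k$ is stable and Pareto efficient.

If this matching is stable for the extensions, then $y_k$ precedes $x_k$ at
$s_k$. Hence every $x_l$ with $l\neq k$ precedes $x_k$ there. But $x_k$ is
maximal at every step until she is ranked. So $r_{s_k}(x_l)<r_{s_k}(x_k)$ for
all $l\neq k$. Exchanging $k$ and $l$ shows that $r_{s_k}\neq r_{s_l}$.
\textbf{Q.E.D.}\newline

For $T=\{a,b,t\}$ as in this proof, $\lambda(T)=2$. By Theorem 1, one lottery
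and one coin toss per school then reach every SOSM, however large $m$ is.

\subsection{Efficiency adjustments}

The efficiency adjusted DA mechanism (Kesten (2010), Tang and Yu (2014)) and
the stable improvement cycles mechanism (Erdil and Ergin (2008)) both start
from the DA outcome for a profile of extensions. Under partial orders, each
returns an SOSM that equals or Pareto dominates this outcome, and each
reaches every SOSM as the profile varies (Kitahara and Okumura (2021, 2023,
2026)). One might expect the second stage to make up for a smaller number of
extensions. In the worst case it does not.

\begin{corollary}
Consider any procedure that computes the DA outcome for a profile of
extensions and then returns a stable matching that equals or Pareto dominates
it. Profiles with at most $k$ distinct extensions let the procedure reach
every SOSM, in every problem whose schools are identical and use $T$, if and
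only if $k\geq\lambda(T)$.
\end{corollary}

\textbf{Proof.} If the DA outcome is an SOSM, the procedure returns it. So
$\lambda(T)$ extensions suffice by Corollary 1. The matching $\mu$ of Theorem
2 Pareto dominates no stable matching. Hence it is returned only if it is the
DA outcome itself, which requires $\lambda(T)$ distinct extensions.
\textbf{Q.E.D.}

\subsection{Bounded capacities}

The proof of Theorem 2 uses a large capacity in order to handle all
admissible choice rules. For extensions, we can give the exact number under
any bound on capacities. Consider the problems in which all schools use $T$,
share one class map, and have capacities at most $q$. Let $\lambda_q(T)$ be
the least $k$ such that every SOSM of every such problem is the DA outcome
for a profile with at most $k$ distinct extensions.

Let $\Gamma_q(T)$ be the graph whose vertices are the antichains with at most
$q$ members. Two of them, $H$ and $H'$, are adjacent if $U(H)\neq U(H')$ and
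neither lies above the other. The \textbf{width} of $T$ is the size of its
largest antichain.

\begin{proposition}
The number $\lambda_q(T)$ is the chromatic number of $\Gamma_q(T)$. It equals
$\lambda(T)$ whenever $q$ is at least the width of $T$.
\end{proposition}

\textbf{Proof.} First, take the vertices of one color in a proper coloring,
and group them by the value of $U(\cdot)$. The union of a group has the same
value of $U(\cdot)$ and is disjoint from it, so it is an antichain. Of two
vertices in different groups, one lies above the other, and if $H$ lies above
$H'$, then $U(H)\subsetneq U(H')$. Thus the groups are totally ordered by
inclusion of $U(\cdot)$, and the union of each lies above the union of the
next. By Lemma 1(a), one tiering fits all these unions, and hence all
vertices of this color. Each $H_s$ in Lemma 2 has at most $q$ members. By
that lemma, one lottery and one tiering per color reach every SOSM.

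Second, list all vertices as $H_1,\cdots,H_m$ so that $|U(H_k)|$ is
nonincreasing in $k$. Consider the problem of Lemma 3 with all $h_k(a)=1$.
Let $H_k$ and $H_l$ be adjacent, with $k<l$. Since $U(H_k)\neq U(H_l)$, there
is $b\in U(H_k)\setminus U(H_l)$. Student $x_b$ desires $s_l$ and has
priority over some $y\in Y_k$. Since $H_l$ does not lie above $H_k$, some
$y'\in Y_l$ desires $s_k$. If $\mu$ were stable with the same extension at
$s_k$ and $s_l$, this extension would rank $y$ above $y'$, $y'$ above $x_b$,
and $x_b$ above $y$. So any profile of extensions that reaches $\mu$ is a
proper coloring.

Finally, $\lambda_q(T)\leq\lambda(T)$ by Proposition 1 and Theorem 1. By
Lemma 1(b), a maximal antichain $H$ equals $A(H)$, so it is determined by
$U(H)$. Hence, if $q$ is at least the width, pairwise conflicting maximal
antichains form a clique of $\Gamma_q(T)$. \textbf{Q.E.D.}\newline

For $q=1$, the vertices are the classes. Two classes are adjacent when they
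are incomparable and have different sets of classes above them. A chain
contains no edge, so by Remark 2, $\lambda_1(T)$ is at most the width of $T$.
The exponential growth in Example 3 thus requires schools with several seats.
Although $\lambda_1(T)$ is small, it is hard to compute.

\begin{proposition}
Given $T$ and $k$, deciding whether $\lambda_1(T)\leq k$ is NP-complete.
\end{proposition}

\textbf{Proof.} By Proposition 3, the problem is in NP. We reduce from
satisfiability of formulas in which each clause has only positive or only
negative literals, which is NP-complete (Garey and Johnson (1979), problem
LO2). If two variables occur in exactly the same clauses, giving them
opposite values satisfies those clauses, which can then be deleted. So we may
assume that the $k$ variables occur in distinct nonempty sets of clauses. We
may also assume that there is a negative clause and no empty clause.

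Let $T$ consist of the variables, the clauses and one more class $u$. Put
each clause above its variables. Put $u$ above the negative clauses and their
variables. In $\Gamma_1(T)$, the variables form a clique. A clause is
adjacent to a variable if and only if it does not contain it. Two clauses are
adjacent if and only if their signs differ.

In a proper coloring with $k$ colors, each clause shares its color with one
of its variables, and no variable shares its color with clauses of both
signs. Setting a variable true exactly when it shares its color with a
positive clause satisfies the formula. Conversely, given a satisfying
assignment, give the variables distinct colors. Give each clause the color of
a variable that satisfies it, and give $u$ the color of a negative clause.
This coloring is proper. \textbf{Q.E.D.}

\section*{References}

\begin{description}
\item Abdulkadiro\u{g}lu, A., Pathak, P.A., Roth, A.E. 2009.
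Strategy-proofness versus efficiency in matching with indifferences:
redesigning the NYC high school match. Am Econ Rev 99, 1954--1978.

\item Anno, H., Takahashi, S. 2023. Fair priority-completion in assignment
problems. Department of Policy and Planning Sciences Discussion Paper No.
1384, University of Tsukuba.

\item Ashlagi, I., Nikzad, A. 2020. What matters in school choice
tie-breaking? How competition guides design. J Econ Theory 190, 105120.

\item Bertet, K., Gustedt, J., Morvan, M. 1997. Weak-order extensions of an
order. In: Graph-Theoretic Concepts in Computer Science (WG'97), Lecture
Notes in Computer Science 1335, 65--77.

\item Dilworth, R.P. 1950. A decomposition theorem for partially ordered
sets. Ann Math 51, 161--166.

\item Dubins, L.E., Freedman, D.A. 1981. Machiavelli and the Gale--Shapley
algorithm. Am Math Mon 88, 485--494.

\item Dur, U., Gitmez, A., Y\i lmaz, \"{O}. 2019. School choice under partial
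fairness. Theor Econ 14, 1309--1346.

\item Erdil, A., Ergin, H. 2008. What's the matter with tie-breaking?
Improving efficiency in school choice. Am Econ Rev 98, 669--689.

\item Gale, D., Shapley, L.S. 1962. College admissions and the stability of
marriage. Am Math Mon 69, 9--15.

\item Garey, M.R., Johnson, D.S. 1979. Computers and Intractability. San
Francisco: W.H. Freeman.

\item Kesten, O. 2010. School choice with consent. Quart J Econ 125,
1297--1348.

\item Kitahara, M., Okumura, Y. 2021. Improving efficiency in school choice
under partial priorities. Int J Game Theory 50, 971--987.

\item Kitahara, M., Okumura, Y. 2023. On extensions of partial priorities in
school choice. arXiv preprint, first posted May 2023.

\item Kitahara, M., Okumura, Y. 2026. Stable improvement cycle mechanism
versus efficiency-adjusted deferred acceptance mechanism beyond weak priority
orders. arXiv:2609.12543.

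\item Kojima, F., Manea, M. 2010. Axioms for deferred acceptance.
Econometrica 78, 633--653.

\item Roth, A.E. 1982. The economics of matching: stability and incentives.
Math Oper Res 7, 617--628.

\item Tang, Q., Yu, J. 2014. A new perspective on Kesten's school choice with
consent idea. J Econ Theory 154, 543--561.
\end{description}

\end{document}
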